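# Hierarchical Representations of Asymmetric Networks with Optimal $\ell^p$ Distortion Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The largest error incurred in replacing a network by a hierarchy can be bounded by inspecting triangles, at the price of a factor logarithmic in the number of nodes. We prove the corresponding bound in every $\ell^p$ norm, for arbitrary real matrices, with a factor $O(p)$ that does not depend on the number of nodes. The order of this factor is optimal. The proof gives a polynomial time method that fits any asymmetric network within a constant factor of its best least squares hierarchy. Finally, we show that controlling the error through randomly sampled triangles is quantitatively equivalent to the triangle removal lemma.**

## I. Introduction

A hierarchy is a useful summary of a network only if little is lost in passing to it. Smith, Chowdhury and Mémoli [1] studied this loss for arbitrary real square matrices. Their hierarchies are the *ultranetworks*, the matrices that satisfy the strong triangle inequality. They bounded the largest error of single linkage on $n$ nodes by $\log_2(2n)\,\mathrm{ult}(X)$, where $\mathrm{ult}(X)$ is the largest violation of that inequality. For metrics, this is a form of Gromov's tree approximation lemma [2].

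Each side of that bound is governed by a single worst pair. Goodness of fit is more often measured by total error or by a sum of squares [3], and there single linkage has no comparable guarantee. For example, take two groups of $n/2$ nodes, with weight 0 inside the groups and weight 1 between them, except for one link of weight 0. Only $O(n)$ pairs are the long side of a violated triangle, but single linkage changes about $n^2/2$ weights.

We show that a different method does have such a guarantee. For each pair, record the largest violation in which that pair is the long side, and let $\mathrm{ult}_p(X)$ be the $\ell^p$ norm of these numbers. Our main result is that every network lies within $Cp\,\mathrm{ult}_p(X)$ of an ultranetwork in $\ell^p$, where $C$ is an absolute constant. The logarithmic rate of [1] is the case $p\approx\log n$. As a consequence, the best $\ell^p$ fit of an arbitrary network can be approximated within a factor $O(p)$ in polynomial time.

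The closest earlier results concern symmetric data. Ailon and Charikar [4] approximated the best $\ell^p$ ultrametric within $O((\log n\log\log n)^{1/p})$. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup [5] obtained a constant factor for $p=1$ and left least squares open. Bounds in terms of violations summed or averaged over triples appear in [6]–[8].

These arguments work with partitions. The levels of an asymmetric hierarchy are arbitrary preorders [9], which need not contain any clusters. We use bipartite matchings in their place. We also borrow isotonic regression [10], the passage from monotonicity to contraction in [11], the integration in the Garsia–Neveu lemma [12], and the linear program of [4].

Complete proofs are in the appendix.

## II. Preliminaries

A *network* $(X,\omega)$ is a set $X$ of $n$ nodes with a function $\omega:X\times X\to\mathbb R$. Following [1], put
$$\Psi(x,y,z):=\omega(x,z)-\max(\omega(x,y),\omega(y,z)).$$
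The network is an *ultranetwork* if $\Psi\le0$ everywhere. Symmetric ultranetworks are equivalent to *treegrams* [1], which are dendrograms whose leaves may start at different heights.

We define the *defect* and the *$\ell^p$ ultranetwork constant* by
$$g(x,z):=\max_{y\in X}\Psi(x,y,z)_+,\qquad \mathrm{ult}_p(\omega):=\|g\|_p .$$
Norms of matrices are taken in $\ell^p(X\times X)$. Thus $\mathrm{ult}_\infty$ is the constant $\mathrm{ult}$ of [1]. We write $\mathrm{dist}_p(\omega)$ for the least value of $\|\omega-u\|_p$ over ultranetworks $u$.

The letters $C,c$ denote positive absolute constants that may change from line to line. We do not optimize them. Running times refer to rational weights and fixed $p$.

### A. Relations and preorders

A *relation* is a set $G\subseteq X\times X$ of *arcs*. Its *rows* are the sets $G(x)=\{z:(x,z)\in G\}$. The product $GH$ consists of the pairs $(x,z)$ with $(x,y)\in G$ and $(y,z)\in H$ for some $y$. A *preorder* is a transitive relation containing the diagonal $\Delta$.

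An arc $(x,z)$ *leaves* a set $W$ if $x\in W$ and $z\notin W$. For a preorder $Q$, a set is *$Q$-closed* if no arc of $Q$ leaves it, and a relation $G$ is *$Q$-invariant* if $QGQ\subseteq G$. The pairs that leave no member of a given family of sets always form a preorder.

The *levels* of a network are the relations $A_t:=\{\omega\le t\}$. A network is an ultranetwork exactly when all its levels are transitive.

## III. The Method $\mathcal H_p$

Single linkage accepts every arc implied by a chain. We restrict this by a density condition, in the spirit of average linkage.

**Definition 1.** *Let $A\supseteq\Delta$ be a relation. An inclusion of preorders $Q\subseteq P$ is* $A$-tight *if every preorder $R$ with $Q\subseteq R\subseteq P$ satisfies*
$$|(P\setminus R)\setminus A|\le\tfrac1{17}|P\setminus R|.$$
*A preorder is* built on $A$ *if it can be reached from $\Delta$ by a sequence of $A$-tight inclusions.*

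A preorder built on $A$ is also built on every larger relation. The next result adds one level to a hierarchy. Its error bound does not depend on how many levels came before.

**Proposition 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $q\ge2$ be an integer, let $\omega:X\times X\to[0,1]$ vanish on $\Delta$, and let $Q$ be built on $\{\omega=0\}$. Then there is a preorder $P\supseteq Q$, built on $\{\omega<1\}$, such that*
$$|\{\omega=0\}\setminus P|+|P\cap\{\omega=1\}|\le\big(C_1q\,\mathrm{ult}_q(\omega)\big)^q.\tag{1}$$
*For fixed $q$, it can be found in polynomial time.*

We call the pairs counted in (1) the *errors* of this step.

Now fix $1\le p<\infty$ and a network $(X,\omega)$. If it is an ultranetwork, $\mathcal H_p$ returns it unchanged. Otherwise let $q=\lceil p\rceil+1$, let $\Lambda$ be the least integer exceeding $C_1qn^3$, and put
$$K=\min\big(\Lambda,\lceil2^{1/(p-1)}\rceil\big),\qquad \lambda_j=K^j\,\mathrm{ult}_\infty(\omega)/n^2 .$$
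For $p=1$, take $K=\Lambda$. Let $J$ be least with $K^J\ge\Lambda$.

A *window of scale $j$*, for $0\le j\le J$, is an interval $I=[i\lambda_j,(i+1)\lambda_j]$ with $i\in\mathbb Z$. Obtain $\omega_I$ by truncating $\omega$ to $I$, rescaling $I$ to $[0,1]$, and setting the diagonal to zero. To *process $I$ from $Q$* is to apply Proposition 1 to $\omega_I$ and $Q$. The output is a legal input for any window that begins where $I$ ends.

We assign a preorder $P_I$ to every window, working from coarse scales to fine ones.

1) For a window $I$ of scale $J$, obtain $P_I$ by processing $I$ from $\Delta$.
2) For each window $I'$ of scale $j+1$, take the $2K$ consecutive windows of scale $j$ that follow it. Process them in order, the first from $P_{I'}$ and each later one from the preceding output. Assign the last $K$ outputs to their windows.

Each window of scale below $J$ is processed twice and receives one preorder. Define $u=\mathcal H_p(\omega)$ by
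$$u(x,z)=\max\{\min I:(x,z)\notin P_I\}\qquad(x\ne z),\tag{2}$$
$$u(x,x)=\min\Big(\omega(x,x),\ \min_{y\ne x}\max\big(u(x,y),u(y,x)\big)\Big).\tag{3}$$

### A. Error Bounds

The main theorem is the following.

**Theorem 2.** *For every network and every $1\le p<\infty$, the output $\mathcal H_p(\omega)$ is an ultranetwork, is computable in polynomial time, and satisfies*
$$\|\omega-\mathcal H_p(\omega)\|_p\le Cp\,\mathrm{ult}_p(\omega).$$
*For $n\ge3$ and $1\le p\le\infty$, the supremum of $\mathrm{dist}_p/\mathrm{ult}_p$ over $n$-point networks has order $\min(p,\log n)$. The lower bound holds even for metric spaces.*

*Sketch of proof.* A preorder built on $A$ cannot depend on a small set of intermediate nodes. This gives a Poincaré inequality, which lets us adjust the remaining data to the levels already chosen. For the adjusted data, a matching argument divides the number of errors by $2^q$ while widening the range of undecided weights slightly. The widenings form a geometric series, and this proves Proposition 1.

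In (2), a pair whose weight moves far must be an error at a correspondingly coarse scale. Summing (1) over the scales gives the upper bound. A path with logarithmic distances gives the lower bound. □

## IV. Treegrams and Best Fits

One incorrect weight can give many pairs a positive defect, so $\mathrm{ult}_p$ can be much larger than $\mathrm{dist}_p$. A linear program corrects such weights before $\mathcal H_p$ is applied. To obtain a treegram, we then use the symmetrization $\mathcal Su(x,z)=\max(u(x,z),u(z,x))$ of [1].

**Theorem 3.** *For each $1\le p<\infty$ there is a deterministic polynomial time algorithm that takes any network and returns an ultranetwork $u$ with*
$$\|\omega-u\|_p\le Cp\,\mathrm{dist}_p(\omega).$$
*Moreover, $\mathcal Su$ is a symmetric ultranetwork, and $\|\omega-\mathcal Su\|_p\le Cp\,\|\omega-v\|_p$ for every symmetric ultranetwork $v$.*

For $p=2$, one computation therefore gives a directed hierarchy and a treegram, each within a constant factor of the least squares optimum in its class. We do not claim that the factor $p$ in Theorem 3 is optimal.

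## V. An Application to Sampling Triangles

The defect involves a maximum over the middle node. Sampling random triples estimates instead the mean
$$\overline{\mathrm{ult}}(\omega):=n^{-3}\sum_{x,y,z}\Psi(x,y,z)_+ .$$
For bounded symmetric data, Chatterjee and Sloman [6] showed that a small mean forces a good tree approximation. They compared their theorem to triangle removal and asked whether the regularity lemma could be avoided. Yim [8] has since obtained a square root bound. For asymmetric data, the comparison with triangle removal becomes an equivalence.

Let $\delta_{\mathrm{ult}}(\varepsilon)$ be the infimum of $\overline{\mathrm{ult}}$ over networks with weights in $[0,1]$ and $\mathrm{dist}_1\ge\varepsilon n^2$. Let $\delta_\triangle(\varepsilon)$ be the infimum of $N^{-3}$ times the number of triangles, over graphs with $N$ vertices and at least $\varepsilon N^2$ edge-disjoint triangles. It is known that $0<\delta_\triangle(\varepsilon)\le\varepsilon^{c\log(1/\varepsilon)}$ for small $\varepsilon$ [13], [14].

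**Theorem 4.** *For all sufficiently small $\varepsilon>0$,*
$$c\varepsilon\,\delta_\triangle(c\varepsilon^2)\le\delta_{\mathrm{ult}}(\varepsilon)\le\delta_\triangle(9\varepsilon).$$

In particular, the mean distortion of asymmetric networks is not bounded by a constant times any positive power of $\overline{\mathrm{ult}}$. The construction for the upper bound is close to one of Alon and Fox [15].

## References

[1] Z. Smith, S. Chowdhury, and F. Mémoli, "Hierarchical representations of network data with optimal distortion bounds," in *Asilomar Conference on Signals, Systems and Computers*, 2016.

[2] M. Gromov, "Hyperbolic groups," in *Essays in Group Theory*. Springer, 1987.

[3] L. L. Cavalli-Sforza and A. W. F. Edwards, "Phylogenetic analysis: models and estimation procedures," *American Journal of Human Genetics*, vol. 19, 1967.

[4] N. Ailon and M. Charikar, "Fitting tree metrics: Hierarchical clustering and phylogeny," *SIAM Journal on Computing*, vol. 40, 2011.

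[5] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup, "Fitting distances by tree metrics minimizing the total error within a constant factor," in *FOCS*, 2021.

[6] S. Chatterjee and L. Sloman, "Average Gromov hyperbolicity and the Parisi ansatz," *Advances in Mathematics*, vol. 376, 2021.

[7] J.-H. Yim and A. C. Gilbert, "Fitting trees to $\ell_1$-hyperbolic distances," arXiv:2409.01010.

[8] J.-H. Yim, "A square-root tree-likeness bound from average hyperbolicity," arXiv:2609.18023.

[9] G. Carlsson, F. Mémoli, A. Ribeiro, and S. Segarra, "Hierarchical quasi-clustering methods for asymmetric networks," in *ICML*, 2014.

[10] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. Wiley, 1972.

[11] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the AMS*, vol. 78, 1980.

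[12] A. M. Garsia, *Martingale Inequalities*. Benjamin, 1973.

[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, 1978.

[14] D. Conlon and J. Fox, "Graph removal lemmas," in *Surveys in Combinatorics*, 2013.

[15] N. Alon and J. Fox, "Easily testable graph properties," *Combinatorics, Probability and Computing*, vol. 24, 2015.

## VI. Appendix

Throughout, $q\ge2$ is an integer.

### A. Cutting along matchings

We use König's theorem, that in a bipartite graph a maximum matching and a minimum vertex cover have the same size. It follows that the matching covers every vertex of the cover, and that each matched edge contains exactly one such vertex.

**Lemma 5.** *Let $Q$ be a preorder and let $S,Z$ be disjoint sets. Call $|S\setminus W|+|Z\cap W|$ the cost of $W$. The least cost of a $Q$-closed set equals the largest size of a matching in $Q\cap(S\times Z)$. If $W$ and $M$ are optimal, then $M$ covers $(S\setminus W)\cup(Z\cap W)$, and each arc of $M$ has both ends on the same side of $W$.*

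*Proof.* If $W$ is closed, then $(S\setminus W)\cup(Z\cap W)$ is a vertex cover. Conversely, if $Y$ is a vertex cover, the $Q$-successors of $S\setminus Y$ form a closed set of cost at most $|Y|$. Apply König's theorem. □

**Lemma 6.** *Let $Q$ be a preorder, let $G\supseteq Q$ be $Q$-invariant, and let $U_1,\dots,U_k$ be $Q$-closed. Let $D$ be a relation with the following property: whenever $(x,y),(y,z),(z,w)\in G$ and the pair $(x,w)\notin G$ leaves some $U_i$, either $(x,z)\in D$ or $(x,w)\in D$. Then there are $Q$-closed sets $O_1,\dots,O_k$ such that:*

*(a) at most $12|D|$ arcs of $G$ leave some $O_i$;*

*(b) for each $i$ there are at most three-to-one maps $\sigma:O_i\to U_i$ and $\tau:O_i^c\to U_i^c$ with $(\sigma v,v)\in G$ and $(v,\tau v)\in G$.*

*Proof.* First consider one set $U$. Choose $S\subseteq U$ and $Z\subseteq U^c$, with no arc of $G$ from $S$ to $Z$, so that $|S|+|Z|$ is largest. By invariance and maximality, $S$ and $Z^c$ are $Q$-closed.

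The set $Y=X\setminus(S\cup Z)$ is a minimum vertex cover of $G\cap(U\times U^c)$. Hence the nodes of $Y\setminus U$ have distinct $G$-predecessors in $S$, and the nodes of $Y\cap U$ have distinct $G$-successors in $Z$.

Apply Lemma 5 to $Q$ restricted to $Y$, with the sets $Y\setminus U$ and $Y\cap U$ in that order. Let $W\subseteq Y$ be optimal. Then $O=S\cup W$ is $Q$-closed.

Define $\sigma:O\to S$ as follows. It fixes $S$ and sends each node of $W\setminus U$ to its chosen predecessor. Each $v\in W\cap U$ is matched to a $Q$-predecessor $v'\in W\setminus U$, and we put $\sigma v=\sigma v'$. Then $(\sigma v,v)\in GQ\subseteq G$, and $\sigma$ is at most three-to-one. Define $\tau:O^c\to Z$ symmetrically.

Now treat the $U_i$ in order. Let $R_i$ be the preorder of pairs leaving none of $O_1,\dots,O_i$, with $R_0=X\times X$. Obtain $O_i$ by applying the construction to $U_i$ and $G\cap R_{i-1}$. This relation is $Q$-invariant and contains $Q$, so (b) holds.

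Suppose $(y,z)\in G\cap R_{i-1}$ leaves $O_i$. Both $(\sigma y,z)$ and $(\sigma y,\tau z)$ lie in $R_{i-1}\setminus R_i$. The second pair goes from $S$ to $Z$, so it leaves $U_i$ and is not in $G$. Thus one of the two pairs lies in $D$, and we charge $(y,z)$ to it. A pair is charged for only one $i$, and at most $3+9$ times. □

**Lemma 7.** *Given preorders $Q\subseteq P$ and a relation $A\supseteq\Delta$, one can find in polynomial time a preorder $P'\subseteq P$ such that $Q\subseteq P'$ is $A$-tight and $|P\setminus P'|\le442\,|P\setminus A|$.*

*Proof.* Consider functions $d:P\to[0,1]$ that vanish on $Q$ and satisfy $d(x,z)\le d(x,y)+d(y,z)$ for $(x,y),(y,z)\in P$. Maximize
$$17\sum_{P\setminus A}d-\sum_Pd$$
by linear programming. The indicator of $P\setminus R$ is feasible for every intermediate preorder $R$. So if the maximum is zero, the inclusion is tight.

Otherwise, integration over $s\ge0$ shows that some $s$ satisfies
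$$|\{d>s\}|<34\,|\{d>2s\}\setminus A|.$$
Apply Lemma 6 with $G=\{e\in P:d(e)\le s\}$, $D=P\setminus G$, and $U_x=G(x)$ for $x\in X$. By (b), we have $x\in O_x\subseteq G^2(x)$. The preorder $R$ of pairs leaving no $O_x$ therefore satisfies $Q\subseteq R\subseteq G^2\subseteq\{d\le2s\}$. By (a),
$$|P\setminus R|\le13\,|\{d>s\}|<442\,|(P\setminus R)\setminus A|.$$
Replace $P$ by the strictly smaller $R$ and repeat. Summing over the at most $n^2$ rounds gives the bound. □

### B. Built preorders have no bottlenecks

**Lemma 8.** *Let $Q$ be built on $A$.*

*(a) If $G$ is $Q$-invariant, then $|Q\setminus G|\le2|A\setminus G|$.*

*(b) If $X=S\sqcup T\sqcup Z$ and no arc of $A\cap Q$ goes from $S$ to $Z$, then some $Q$-closed set $W$ satisfies $|S\setminus W|+|Z\cap W|\le5|T|$.*

*Proof.* Let $\Delta=Q_0\subseteq\dots\subseteq Q_k=Q$ be $A$-tight inclusions.

(a) The relation $Q_{i-1}\cup(Q_i\cap G)$ is a preorder between $Q_{i-1}$ and $Q_i$. By tightness, at least half of $(Q_i\setminus Q_{i-1})\setminus G$ lies in $A$. Sum over $i$ and use $\Delta\subseteq A$.

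(b) We induct on $k$, for all partitions at once. For $k=0$, take $W=S$. Otherwise write $Q^-=Q_{k-1}$. Let $W$ be a $Q^-$-closed set of least cost $\mu$, in the sense of Lemma 5.

*Routing the old cost.* Give the arcs of $A\cap Q^-$ infinite capacity and the nodes of $T$ capacity 5. Give each node of $S$ a unit supply and each node of $Z$ a unit demand.

A finite cut removes the supplies of a set $S_0$, the demands of a set $Z_0$, and a set $T_0\subseteq T$. Let $S'$ consist of the nodes reachable from $S\setminus S_0$ while avoiding $T_0$. Then $Z'=X\setminus(S'\cup T_0)$ contains $Z\setminus Z_0$. The induction hypothesis for $(S',T_0,Z')$ gives
$$\mu\le|S_0|+|Z_0|+5|T_0|.$$

By max-flow min-cut, there are $\mu$ paths in $A\cap Q^-$ with distinct starts in $S$ and distinct ends in $Z$, using each node of $T$ at most five times. Their endpoints form a maximum matching. By Lemma 5 and closedness, each path lies entirely inside $W$ or entirely outside it.

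Every path meets $T$. Choose one node of $T$ on each path, let $T_1$ be the set of chosen nodes, and put $T_2=T\setminus T_1$. Then $\mu\le5|T_1|$.

There is an at most three-to-one map $\sigma:W\setminus T_2\to S\cap W$ with $(\sigma v,v)\in Q^-$. It fixes the nodes of $S$, sends a node of $Z$ to the start of the path ending there, and sends a node of $T_1$ to the start of a path that chose it. Symmetrically, there is an at most three-to-one map $\tau:W^c\setminus T_2\to Z\setminus W$ with $(v,\tau v)\in Q^-$.

*Enlarging $W$.* Among the sets $Y\subseteq W^c$ for which $W\cup Y$ is $Q^-$-closed, let $Y_1$ maximize $|Y|-4|Y\cap Z|$. The empty set is allowed, and $\tau$ maps $Y_1\setminus T_2$ into $Y_1\cap Z$. Therefore
$$4|Y_1\cap Z|\le|Y_1|\le3|Y_1\cap Z|+|Y_1\cap T_2|.$$
It follows that $|Y_1\cap Z|\le|Y_1\cap T_2|$ and $|Y_1|\le4|Y_1\cap T_2|$. Put $W_1=W\cup Y_1$. By maximality, for every $v$, at least a quarter of $Q(v)\setminus W_1$ lies in $Z$.

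*Shrinking $W_1$.* Among the sets $Y\subseteq W_1$ that receive no arc of $Q$ from $W_1\setminus Y$, let $Y_2$ maximize $|Y|-4|Y\cap S|$. Using $\sigma$ in the same way,
$$4|Y_2\cap S|\le|Y_2|\le3|Y_2\cap S|+|W\cap T_2|+|Y_1|.$$
Hence $|Y_2\cap S|\le4|T_2|$. Put $W_2=W_1\setminus Y_2$, which is $Q^-$-closed. By maximality, for every $z$, at least a quarter of the $Q$-predecessors of $z$ in $W_2$ lie in $S$.

*Conclusion.* Every arc of $Q$ leaving $W_2$ ends outside $W_1$. The two statements about quarters show that at least $1/16$ of these arcs go from $S$ to $Z$, and so lie outside $A$. Deleting all arcs that leave $W_2$ gives a preorder between $Q^-$ and $Q$. Tightness therefore forces $W_2$ to be $Q$-closed. Its cost is at most
$$\mu+|Y_1\cap Z|+|Y_2\cap S|\le5|T_1|+5|T_2|=5|T|.\qquad\square$$

### C. Adjusting a network to a preorder

Fix a preorder $Q$. For $0<\theta<1$ and $S\subseteq X$, let $\pi_\theta S$ be the smallest $Q$-closed set $W$ maximizing $|W\cap S|-\theta|W|$. It exists because the maximizers are stable under intersection. Comparing $W=\pi_\theta S$ with $W\cap W'$ and $W\cup W'$ gives, for every closed $W'$,
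$$|(W\setminus W')\cap S|\ge\theta|W\setminus W'|,\qquad|(W'\setminus W)\cap S|\le\theta|W'\setminus W|.\tag{4}$$

The set $\pi_\theta S$ increases with $S$ and decreases with $\theta$. Indeed, let $S\subseteq S'$, $\theta\ge\theta'$ and $W'=\pi_{\theta'}S'$. Then (4) for $W'$ gives $|(W\setminus W')\cap S|\le\theta|W\setminus W'|$. So $W\cap W'$ is also a maximizer, and $W\subseteq W'$.

As $\theta$ goes from 0 to 1, the maximum value falls from $|S|$ to 0, with derivative $-|\pi_\theta S|$ almost everywhere. Hence $\int_0^1|\pi_\theta S|\,d\theta=|S|$. For arbitrary $S,S'$, comparison with $S\cup S'$ now gives
$$\int_0^1|\pi_\theta S\setminus\pi_\theta S'|\,d\theta\le|S\setminus S'|.$$

For $f:X\to\mathbb R$, define $\pi_\theta f$ by $\{\pi_\theta f\le t\}=\pi_\theta\{f\le t\}$. Apply the last inequality to $S=\{f'\le t\}$ and $S'=\{f\le t+\lambda\}$, and integrate in $t$. This gives
$$\int_0^1\sum_X(\pi_\theta f-\pi_\theta f'-\lambda)_+\,d\theta\le\sum_X(f-f'-\lambda)_+ .$$
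Integrate against $q(q-1)\lambda^{q-2}\,d\lambda$ on $(0,\infty)$, and do the same with $f,f'$ exchanged. We obtain
$$\int_0^1\|\pi_\theta f-\pi_\theta f'\|_q^q\,d\theta\le\|f-f'\|_q^q.\tag{5}$$

**Lemma 9** (Poincaré inequality)**.** *Let $Q$ be built on $A$. Let $\phi\ge0$, and suppose $f(z)-f(y)\le\phi(y)+\phi(z)$ for all $(y,z)\in A$. Then, for $\frac13\le\theta\le\frac23$,*
$$\|f-\pi_\theta f\|_q\le76q\,\|\phi\|_q .$$

*Proof.* Write $\hat f=\pi_\theta f$. For real $s,t$, put
$$S=\{f+\phi<s\},\quad T=\{|f-s|\le\phi\},\quad Z=\{f-\phi>s\},\quad W=\{\hat f\le t\}.$$
No arc of $A$ goes from $S$ to $Z$, and $W$ is closed.

Suppose $s>t$. Apply Lemma 8(b) to the partition into $S\cap W$, $T\cap W$ and the remaining nodes. It gives a closed $W'$ with
$$|(S\cap W)\setminus W'|+|Z\cap W\cap W'|\le5|T\cap W|.$$
By (4), at least a third of $W\setminus W'$ lies in $\{f\le t\}\subseteq S\cup T$. Hence
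$$|W\setminus S|\le|T\cap W|+|Z\cap W\cap W'|+|W\setminus W'|\le19\,|T\cap W|.$$

Set $s=t+\lambda$ and integrate in $t$. With $F=f+\phi-\hat f$, this gives
$$\sum_X(F-\lambda)_+\le38\sum_X\phi\,\mathbf 1_{F\ge\lambda}.$$
Integration against $q(q-1)\lambda^{q-2}\,d\lambda$ gives $\sum F_+^q\le38q\sum\phi F_+^{q-1}$. By Hölder's inequality, $\|F_+\|_q\le38q\|\phi\|_q$.

For $s<t$, use the partition into $W\cup S$, $T\setminus W$ and $Z\setminus W$. Now at least a third of $W'\setminus W$ lies in $\{f>t\}\subseteq T\cup Z$. The same count gives $|W^c\setminus Z|\le19|T\setminus W|$, and hence the same bound for $F=\hat f-f+\phi$. Add the two bounds. □

Write $G^\perp(z)=\{x:(x,z)\notin G\}$. Each of the following statements is equivalent to $G_1G_2\subseteq G_3$:

(i) $G_2(y)\subseteq G_3(x)$ for all $(x,y)\in G_1$;

(ii) $G_1(x)\subseteq G_2^\perp(z)$ for all $(x,z)\notin G_3$;

(iii) $G_3^\perp(z)\subseteq G_1^\perp(y)$ for all $(y,z)\in G_2$.

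Call a network with weights in $[0,1]$ *adapted to $Q$* if it vanishes on $Q$ and all its levels are $Q$-invariant.

**Lemma 10.** *Let $\omega$ and $Q$ be as in Proposition 1, and put $\gamma=\mathrm{ult}_q(\omega)$. There is a network $\tilde\omega$ adapted to $Q$ with $\|\tilde\omega-\omega\|_q\le Cq\gamma$ and $\mathrm{ult}_q(\tilde\omega)\le C\gamma$.*

*Proof.* Take $\alpha\in[\frac12,\frac23]$ and $\beta\in[\frac13,\frac12]$. For a relation $G$, define $G'$ and $\hat G$ by
$$G'(x)=\pi_\alpha G(x),\qquad\hat G^\perp(z)=\pi_\beta\big((G')^\perp(z)\big).$$
We have $Q\hat G\subseteq\hat G$, because each $\hat G^\perp(z)$ is closed. Also $G'Q\subseteq G'$, and (iii) with monotonicity gives $\hat GQ\subseteq\hat G$. Thus $\hat G$ is $Q$-invariant.

Suppose $G_1G_2\subseteq G_3$. Applying monotonicity to (i), (ii) and (iii) in turn gives
$$G_1G_2'\subseteq G_3',\qquad G_1'\hat G_2\subseteq G_3',\qquad\hat G_1\hat G_2\subseteq\hat G_3 .$$
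The middle step uses $\alpha\ge\beta$.

Let $\ell=\omega-g$, with levels $B_t\supseteq A_t\cup A_t^2$. Let $\hat\omega$ and $\hat\ell$ be the networks with levels $\hat A_t$ and $\hat B_t$. Then $\hat B_t\supseteq\hat A_t\cup\hat A_t^2$. These networks arise by applying $\pi_\alpha$ to every row and then $\pi_\beta^*:f\mapsto-\pi_\beta(-f)$ to every column.

Each row of $\omega$, and the negative of each column, satisfies the hypothesis of Lemma 9 for $A_0$. Here $\phi$ is the corresponding row or column of $g$. Consequently
$$\|\pi_\alpha\omega-\omega\|_q\le76q\gamma,\qquad\|\pi_\beta^*\omega-\omega\|_q\le76q\gamma .$$
For independent uniform $\alpha$ and $\beta$, inequality (5) gives
$$\mathbb E\|\hat\omega-\hat\ell\|_q^q\le36\gamma^q,\qquad\mathbb E\|\hat\omega-\pi_\beta^*\omega\|_q^q\le6(76q\gamma)^q.$$
Fix $\alpha,\beta$ for which both quantities are at most twice these bounds. Then $\|\hat\omega-\hat\ell\|_q\le C\gamma$ and $\|\hat\omega-\omega\|_q\le Cq\gamma$.

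Let $\tilde\omega$ equal 0 on $Q$ and $\hat\omega$ elsewhere. Its levels for $t\ge0$ are $\hat A_t\cup Q$, so it is adapted. Since $(\hat A_t\cup Q)^2\subseteq\hat B_t\cup Q$, its defect is at most $\hat\omega-\hat\ell$. Finally, Lemma 8(a) gives
$$\|\tilde\omega-\hat\omega\|_q^q=\int_0^1qt^{q-1}|Q\setminus\hat A_t|\,dt\le2\sum_{A_0}\hat\omega^q\le2\|\hat\omega-\omega\|_q^q.\qquad\square$$

### D. Constructing one level

For a relation $R$ and $a\le b$, put
$$\mathrm{err}(R;a,b)=|A_a\setminus R|+|R\setminus A_b|.$$
Enlarging $[a,b]$ cannot increase this number.

**Lemma 11.** *There is an absolute constant $C_0$ with the following property. Let $\omega$ be adapted to $Q$, with $\gamma=\mathrm{ult}_q(\omega)>0$. Let $P\supseteq Q$ be a preorder with $\mathrm{err}(P;a,b)\le r^q$, where $r>0$. If $\delta=C_0q\gamma/r\le a$, then some preorder $P'\supseteq Q$ satisfies*
$$\mathrm{err}(P';a-\delta,b+\delta)\le(r/2)^q .$$

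*Proof.* Put $L=1000$, $C_0=24L^2$, $\nu=L\gamma/r$ and $\kappa=(r/L)^q$. Then $\delta=24Lq\nu$, and at most $\kappa$ pairs have $g>\nu$.

*Step 1: accurate rows.* Apply Lemma 7 with $A=A_b$ to obtain $P_0\subseteq P$. Then $|A_a\setminus P_0|\le442r^q$. Since $Q\subseteq A_b$, the inclusion $\Delta\subseteq Q$ is tight, so $P_0$ is built on $A_b$.

The function $f_x=\max(\omega(x,\cdot),b)$ satisfies the hypothesis of Lemma 9 for $A_b$, with $\phi=g(x,\cdot)$. Using the operator of the preorder $P_0$, define a relation $U_0$ by
$$U_0(x)=\{\pi_{1/2}f_x\le b+q\nu\}.$$
By Lemma 9 and Markov's inequality, $\mathrm{err}(U_0;a,b+2q\nu)\le76^q\kappa$.

*Step 2: rows that few arcs leave.* Put $a_i=a-24Li\nu$ and $b_i=b+(2q+i)\nu$. We construct relations $U_1,\dots,U_q$ with $Q$-closed rows. Let $m_i$ count the arcs of $A_{a_i}$ that leave some row of $U_i$, and let $\epsilon_i=\mathrm{err}(U_i;a_i,b_i)$. Step 1 gives $m_0\le442r^q$ and $\epsilon_0\le76^q\kappa$.

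Divide $(a_{i+1},a_i]$ into $12L$ intervals of the form $(s,s+2\nu]$. One of them contains the weights of at most $m_i/(12L)$ of the arcs counted by $m_i$. Let $D$ consist of these arcs and of all pairs with $g>\nu$.

Lemma 6 applies to $G=A_s$ and the rows of $U_i$. Indeed, if $x,y,z,w$ is a path in $A_s$ and $g(x,z),g(x,w)\le\nu$, then $\omega(x,w)\le s+2\nu$. Take the resulting sets as the rows of $U_{i+1}$. Since $a_{i+1}\le s$, part (a) gives
$$m_{i+1}\le m_i/L+12\kappa .$$

Part (b) controls the errors in row $x$. If $z\in U_{i+1}(x)$ and $\omega(x,z)>b_{i+1}$, then either $g(x,z)>\nu$ or $(x,\sigma z)\in U_i\setminus A_{b_i}$. If $z\notin U_{i+1}(x)$ and $\omega(x,z)\le a_{i+1}$, then either $g(x,\tau z)>\nu$ or $(x,\tau z)\in A_{a_i}\setminus U_i$. Hence
$$\epsilon_{i+1}\le3\epsilon_i+4\kappa .$$
These recurrences give $m_q\le466\kappa$ and $\epsilon_q\le3^q(76^q+2)\kappa$.

*Step 3: a preorder.* Let $R\supseteq Q$ be the preorder of pairs leaving no row of $U_q$. Then $U_qR\subseteq U_q$. Using the operator of $Q$, define $V$ by $V^\perp(z)=\pi_{1/2}U_q^\perp(z)$. Then $QV\subseteq V$, and $VR\subseteq V$ by (iii). It follows that
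$$P'=Q\cup(R\cap V)$$
is a preorder.

The sets $A_{a_q}^\perp(z)$ and $A_{b_q}^\perp(z)$ are $Q$-closed. Using them as $W'$ in the first and second inequalities of (4), respectively, gives $\mathrm{err}(V;a_q,b_q)\le2\epsilon_q$. Therefore
$$\mathrm{err}(P';a_q,b_q)\le m_q+2\epsilon_q\le500^q\kappa=(r/2)^q .$$
Finally, $a_q=a-\delta$ and $b_q\le b+\delta$. □

**Proof of Proposition 1.** Take $\tilde\omega$ from Lemma 10, and put $\tilde\gamma=\mathrm{ult}_q(\tilde\omega)$ and $r_0=6C_0q\tilde\gamma$. We first find a preorder $P^*\supseteq Q$ with $\mathrm{err}(P^*;\frac13,\frac23)\le r_0^q$, measured for $\tilde\omega$.

If $\tilde\gamma=0$, take $P^*=\{\tilde\omega\le\frac12\}$. Otherwise start with $P=Q$, $a=b=\frac12$ and $r=2^kr_0$, where $k\ge0$ is least with $r\ge n$. Apply Lemma 11 until $r=r_0$. Each endpoint moves by at most
$$\sum_{j\ge1}\frac{C_0q\tilde\gamma}{2^jr_0}=\frac16 ,$$
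so every application is legal and the claim follows. We may stop as soon as $r<1$, so $O(\log n)$ applications suffice.

At most $(Cq\,\mathrm{ult}_q(\omega))^q$ pairs have $|\tilde\omega-\omega|\ge\frac13$. Thus $P^*$ satisfies (1) with some absolute constant. Apply Lemma 7 to $Q\subseteq P^*$ with $A=\{\omega<1\}$. The result is built on $A$, and the number of errors grows by a factor of at most 443.

All steps take polynomial time. Lemma 6 uses bipartite matchings. The set $\pi_\theta S$ is a maximum weight closed set, so it is found by a minimum cut. It changes only at fractions $\theta$ with denominator at most $n$, so all choices of $\alpha,\beta$ in Lemma 10 can be tried. □

### E. Proofs of the theorems

**Proof of Theorem 2.** At scale $J$ we have $\mathrm{ult}_q(\omega_I)\le n^3/\Lambda$. The right side of (1) is then less than 1, so there are no errors at that scale.

Fix an off-diagonal pair $e$. For $j<J$, let $N_j(e)$ count the processing steps of scale $j$ in which $e$ is an error. We claim that either $|u(e)-\omega(e)|<2\lambda_0$, or
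$$|u(e)-\omega(e)|\le6k\lambda_j\quad\text{for some }j<J\text{ and }1\le k\le\min(2K,N_j(e)).\tag{6}$$

*Weights that increase.* Suppose $e\notin P_I$ and $\min I\ge\omega(e)$. List the windows processed on the way to $P_I$. They are adjacent and run from left to right. The first has scale $J$, and every later scale that occurs contributes between $K+1$ and $2K$ windows. The outputs increase along the list, so all of them omit $e$.

The first step has no errors. Hence some listed window $I^*$ satisfies $\min I^*<\omega(e)\le\max I^*$, and $e$ is an error at every later step. Let $j$ be the scale of the window following $I^*$, and let $k$ count the listed windows of scale $j$ after $I^*$.

The length of $I^*$ is at most $k\lambda_j$, because $k\ge K$ if $I^*$ has scale $j+1$. The listed windows of scale below $j$ have total length at most $2K\sum_{i<j}\lambda_i\le4\lambda_j$. Thus
$$\min I-\omega(e)\le(2k+4)\lambda_j\le6k\lambda_j .$$
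In particular, the set in (2) is bounded above. It consists of multiples of $\lambda_0$, and it is nonempty because windows of scale $J$ below $\omega(e)$ omit $e$. So the maximum exists, and (6) holds when $u(e)\ge\omega(e)$.

*Weights that decrease.* Suppose $d=\omega(e)-u(e)\ge2\lambda_0$, and take the largest $j\le J$ with $2\lambda_j\le d$. The interval $(u(e),\omega(e)]$ contains $k\ge1$ windows of scale $j$, and $d\le(k+2)\lambda_j$. For each of them, $e$ belongs to $P_I$ and is an error. Hence $j<J$ and $k\le2K$, which proves (6).

*Summation.* By (6),
$$|u(e)-\omega(e)|^p\le(2\lambda_0)^p+6^p(2K)^{p-1}\sum_{j<J}N_j(e)\lambda_j^p .$$
The choice of $K$ gives $(2K)^{p-1}\le4^p$.

Let $g_I(e)$ be the length of $I\cap[\omega(e)-g(e),\omega(e)]$. For $I$ of scale $j$, the defect of $\omega_I$ is at most $g_I/\lambda_j$. Within one scale, the numbers $g_I(e)$ sum to $g(e)$, and each is at most $\min(g(e),\lambda_j)$. So (1) gives
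$$\sum_eN_j(e)\le2(C_1q)^q\sum_e\min\left(\frac{g(e)}{\lambda_j},\Big(\frac{g(e)}{\lambda_j}\Big)^q\right).$$

For every $x\ge0$,
$$\sum_{j<J}\lambda_j^p\min\big(x/\lambda_j,(x/\lambda_j)^q\big)\le4x^p .$$
Indeed, each term is at most $x^p$, and there is only one term if $K=\Lambda$. Otherwise $K^{p-1}\ge2$ and $K^{q-p}\ge2$, so the terms decay geometrically on both sides of $\lambda_j=x$.

Since $q\le p+2$, we have $(C_1q)^{q/p}\le Cp$. Also $n^2\lambda_0^p\le\mathrm{ult}_p(\omega)^p$. Together these estimates bound the off-diagonal error by $Cp\,\mathrm{ult}_p(\omega)$.

*The diagonal.* If $u(x,x)\ne\omega(x,x)$, then (3) gives some $y\ne x$ with
$$0\le\omega(x,x)-u(x,x)\le g(x,x)+\max\big(|u-\omega|(x,y),|u-\omega|(y,x)\big).$$
Each off-diagonal pair is used for at most two nodes $x$, so the bound persists.

*The strong triangle inequality.* For distinct $x,y,z$, a preorder that omits $(x,z)$ must omit $(x,y)$ or $(y,z)$. So (2) gives $u(x,z)\le\max(u(x,y),u(y,z))$. The case $x=z\ne y$ follows from (3), and the remaining cases are trivial.

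*Running time.* By (6), the maximum in (2) is attained within $12\lambda_J$ of $\omega(e)$. Since $\lambda_J/\lambda_0\le\Lambda^2$, only polynomially many windows, together with the steps leading to them, need processing.

*The optimal order.* Put $p_0=\log_2(2n)$. For $p\ge p_0$, including $p=\infty$,
$$\mathrm{dist}_p\le\mathrm{dist}_{p_0}\le Cp_0\,n^{2/p_0}\,\mathrm{ult}_\infty\le4Cp_0\,\mathrm{ult}_p .$$

For the lower bound we use a transformed path, as in [1]. Let $k=\lfloor\min(p,\log_2(n-1))\rfloor$. Give $\{0,\dots,2^k\}$ the metric
$$\omega(i,j)=1+\lceil\log_2|i-j|\rceil\qquad(i\ne j),$$
and place any remaining nodes at distance $k+1$ from all others. The defect is at most 1 and is supported on the path, so $\mathrm{ult}_p\le(2^k+1)^{2/p}\le16$. Every ultranetwork satisfies $u(0,2^k)\le\max_iu(i,i+1)$, so $\mathrm{dist}_p\ge k/2$. □

**Proof of Theorem 3.** Let $\Omega$ be the set of input weights. Rounding to a nearest element of $\Omega$, with ties broken downward, is monotone. It therefore preserves ultranetworks, and it at most doubles each error.

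As in [4], choose a probability distribution $\mu_e$ on $\Omega$ for each pair $e$, and write $d_t(e)=\mu_e((t,\infty))$. Minimize
$$\sum_e\sum_{t\in\Omega}\mu_e(t)\,|t-\omega(e)|^p$$
subject to $d_t(x,z)\le d_t(x,y)+d_t(y,z)$ for all triples and all $t\in\Omega$. The value of this linear program is at most $(2\,\mathrm{dist}_p(\omega))^p$. Irrational coefficients may be approximated within a factor of two, which affects only the constants.

Let $h(e)$ and $\ell(e)$ be the least $t\in\Omega$ with $d_t(e)\le\frac13$ and $d_t(e)\le\frac23$, respectively. Each of these values has mass at least $\frac13$ weakly on either side of it. Hence
$$\|h-\omega\|_p\le6\,\mathrm{dist}_p(\omega),\qquad\|\ell-\omega\|_p\le6\,\mathrm{dist}_p(\omega).$$
The constraints give $\ell(x,z)\le\max(h(x,y),h(y,z))$. So the defect of $h$ is at most $h-\ell$, and $\mathrm{ult}_p(h)\le12\,\mathrm{dist}_p(\omega)$. By Theorem 2, $u=\mathcal H_p(h)$ satisfies the first claim.

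Transposes and pointwise maxima of ultranetworks are ultranetworks, so $\mathcal Su$ is one. For a symmetric ultranetwork $v$, we have $\|\mathcal Su-v\|_p\le2\|u-v\|_p$ and $\mathrm{dist}_p(\omega)\le\|\omega-v\|_p$. The second claim follows from the triangle inequality. □

**Proof of Theorem 4.** *Lower bound.* Suppose $\mathrm{dist}_1(\omega)\ge\varepsilon n^2$, and let $\eta>0$. Take a maximal family of triples with $\Psi>2\eta$ in which no two triples share an ordered pair as a side. Let $F$ be the set of their sides.

Let $h$ equal 1 on $F$ and $\omega$ elsewhere. By maximality, the defect of $h$ is at most $2\eta$ outside $F$. Theorem 2 gives
$$\varepsilon n^2\le|F|+C(|F|+2\eta n^2).$$
Taking $\eta$ to be a small constant times $\varepsilon$, we find that the family has at least $c\varepsilon n^2$ members.

For each member there is a multiple $t\in[0,1]$ of $\eta$ such that
$$\omega(x,y)\le t,\qquad\omega(y,z)\le t,\qquad\omega(x,z)>t+\eta .$$
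One value of $t$ serves at least $c\varepsilon^2n^2$ members. For that value, the three conditions define a tripartite graph on three copies of $X$, with at least $c\varepsilon^2n^2$ edge-disjoint triangles. This graph has at least $\delta_\triangle(c\varepsilon^2)n^3$ triangles, and each is a triple with $\Psi>\eta$. Thus $\overline{\mathrm{ult}}(\omega)\ge c\varepsilon\,\delta_\triangle(c\varepsilon^2)$.

*Upper bound.* Take a graph on $N$ vertices with $M$ triangles, at least $9\varepsilon N^2$ of them edge-disjoint. Let $X$ consist of three copies of its vertex set. Put $\omega(x_1,y_2)=\omega(x_2,y_3)=0$ when $xy$ is an edge, and $\omega(x_1,z_3)=0$ when $xz$ is not an edge. Give the diagonal weight 0 and all other pairs weight 1.

The violated triples are exactly the ordered triangles of the graph, so $\overline{\mathrm{ult}}(\omega)=6M/(3N)^3\le M/N^3$. Each violated triple requires a total change of at least 1 on its sides. Edge-disjoint triangles give triples with disjoint sides, so $\mathrm{dist}_1(\omega)\ge9\varepsilon N^2=\varepsilon n^2$. Take the infimum over graphs. □
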